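# Bounded bounce rates and the invariant measures of the Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouncy Particle Sampler on $\mathbb R^d$, $d\ge2$, with unit speed and constant refreshment rate is studied when its bounce rate is truncated at a level $M$. First, we consider potentials $U_0+|G|^2/2$, where $G:\mathbb R^d\to\mathbb R^k$ is a polynomial map of degree $m\ge3$ whose leading part vanishes transversally on a non-trivial cone, and $\nabla U_0=O(|x|^{2m-5})$. For every $M$, the truncated sampler is transient if $d>km+2$, and it is recurrent without an invariant probability measure if $km\le d\le km+2$. If $d<km$, its invariant measure has a polynomial tail of exact order $km-d$. These conclusions apply to sub-Gaussian targets for which the exact sampler converges exponentially fast in $\mathrm L^2$. Second, truncation is shown to be consistent for every log-concave target with a $\mathrm C^2$ potential. The bias is then bounded from above and from below, and the two bounds have the same exponential order for Gaussian targets.

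## 1. Introduction

Piecewise deterministic Markov processes (PDMPs) provide Monte Carlo methods which need no time discretization. One of the main examples is the Bouncy Particle Sampler (BPS) [18, 6]. Given a target $\pi\propto e^{-U}$, a particle moves along straight lines. Its velocity $y$ is redrawn at a constant rate, and is reflected on the level sets of $U$ at rate $\lambda(x,y)=\langle y,\nabla U(x)\rangle_+$. Exact simulation requires a computable bound on $\lambda$. Without one, a simple remedy is to replace $\lambda$ by $\lambda\wedge M$ for a large constant $M$.

Durmus, Guillin and Monmarché [12, Section 10] estimated the resulting bias. Their main assumptions are that velocities are bounded and that $U=F\circ W$ outside a ball, where $W$ has bounded gradient and Hessian and $F'\to\infty$. They conclude that, for $M$ large, the truncated sampler has an invariant probability measure $\tilde\pi_M$, and that

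$$\|\tilde\pi_M-\tilde\pi\|_{e^W}\le C\int(|\nabla U|-M)_+\,e^{W-U}\,dx, \tag{1}$$

where $\tilde\pi$ is the invariant measure of the exact sampler. The assumptions are presented there as a simplification, and the integral in (1) only measures how much of the rate is cut off at equilibrium. One may therefore expect a similar bound whenever the target has light tails and the exact sampler mixes quickly.

We show that no such extension exists. Consider

$$U(x)=\tfrac12|x|^2+\tfrac12\,(x_1^3+\dots+x_d^3)^2 . \tag{2}$$

The target is sub-Gaussian, the exact BPS converges exponentially fast in $\mathrm L^2$, and the integral in (1) with $W(x)=|x|$ is $O(e^{-cM^{2/3}})$. Yet, for every $M$ and every positive refreshment rate, the truncated sampler with unit speed behaves as follows.

| Dimension | Truncated sampler |
|---|---|
| $d=2$ | has an invariant probability measure, with infinite mean |
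| $d=3,4,5$ | is recurrent, with no invariant probability measure |
| $d\ge6$ | escapes to infinity almost surely |

This is a special case of our main result, Theorem 3. It classifies the long time behaviour for potentials $U_0+|G|^2/2$, that is, for posteriors given $k$ noisy polynomial observations of degree $m\ge3$. It requires a transversality condition on $G$, which is generic for odd $m$ and $k<d$, and a growth condition on $U_0$. The classification depends only on the integer $d-km$. In particular, the prior $e^{-U_0}$ plays no role in it.

The mechanism is the following. The potential has a valley along $\{G=0\}$, of width $R^{1-m}$ at distance $R$ from the origin. A particle with a bounded bounce rate overshoots the floor of this valley by a distance of order one. There, $\nabla U_0$ has almost no effect on the direction of $\nabla U$, so the particle is not pulled back along the valley. It only feels the narrowing of the level sets of $|G|$, and its distance to the origin behaves like a Bessel process of dimension $d-km$.

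Apart from [12], long time error bounds for approximate PDMP samplers are given in [4, 5] for time discretizations. In [7], a capped rate is compared with the exact one over a finite horizon. We know of no earlier classification of the above kind. Small perturbations can make an ergodic chain transient [20], and the Euler scheme for the Langevin diffusion can be transient because its drift is too large [21]. Here the speed stays equal to one, and every reflection uses the exact gradient. Our proof relies on Lamperti's method [13] and on perturbed test functions [17]. Related classifications are known for processes reflected in horn-shaped domains [15, 19], and power tails are known for one-dimensional chains with vanishing drift [10]. The new steps are the construction of a radial coordinate which bounces almost ignore, and the proof that the particle rarely visits the thin layer where $U_0$ matters.

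The paper is organized as follows. Section 2 reduces the study to the chain of positions at refreshment times. Section 3 states the classification, which is proved in Sections 4 and 5. Section 6 shows that convexity excludes this phenomenon: for every log-concave target with a $\mathrm C^2$ potential, $\tilde\pi_M$ exists and converges to $\tilde\pi$, with no bound on the Hessian. It also gives a lower bound on the bias, which shows that the order $e^{-cM^2}$ obtained in [12] for Gaussian targets is optimal. The convergence of the exact sampler for (2) is checked in Appendix A.

### Notation and conventions

Throughout, $d\ge2$. We denote by $\mathsf S$ the unit sphere of $\mathbb R^d$, by $\mu_{\mathrm v}$ the uniform law on $\mathsf S$, and we set $\mathsf M=\mathbb R^d\times\mathsf S$. Balls are closed, and $r(x)=(1+|x|^2)^{1/2}$. For a signed measure $\mu$, $\|\mu\|_V=\int V\,d|\mu|$, and $\|\mu\|_{\mathrm{TV}}$ corresponds to $V=1$.

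The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the potential and on the rates. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2. The sampler and its refreshment chain

Let $U\in\mathrm C^2(\mathbb R^d)$. Set $n=\nabla U/|\nabla U|$, and let $n$ be a fixed unit vector where $\nabla U=0$. Define

$$\mathrm R(x,y)=y-2\langle y,n(x)\rangle n(x),\qquad \Pi F(x)=\int F(x,y)\,\mu_{\mathrm v}(dy).$$

Let $\lambda_{\mathrm c}>0$ and let $\bar\lambda:\mathsf M\to\mathbb R_+$ be measurable and locally bounded. The *BPS with bounce rate $\bar\lambda$* is the PDMP $(X_t,Y_t)_{t\ge0}$ on $\mathsf M$ with generator $\mathcal B+\lambda_{\mathrm c}(\Pi-\mathrm{Id})$, where

$$\mathcal BF(x,y)=\langle y,\nabla_xF(x,y)\rangle+\bar\lambda(x,y)\{F(x,\mathrm R(x,y))-F(x,y)\}. \tag{3}$$

It is non-explosive because its speed is one. Its semigroup is denoted by $(P_t)$, and that of the process without refreshment by $(S_t)$. The *exact* sampler has $\bar\lambda=\lambda$, and the *truncated* sampler has $\bar\lambda=\lambda\wedge M$. When $e^{-U}$ is integrable, we set $\tilde\pi=\pi\otimes\mu_{\mathrm v}$.

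All our assumptions are preserved when time and space are rescaled by a common factor. **We therefore take $\lambda_{\mathrm c}=1$ in all lemmas and proofs.**

Under $\mathbb P_x$, let $(X_t,Y_t)$ be the process without refreshment started from $\delta_x\otimes\mu_{\mathrm v}$, and let $\tau$ be an independent standard exponential variable. Set

$$\tilde KF(x)=\mathbb E_x[F(X_\tau,Y_\tau)],\qquad Kf(x)=\mathbb E_x[f(X_\tau)].$$

Then $K$ is the kernel of the *refreshment chain*, formed by the positions of the sampler at its successive refreshment times. Note that $|X_\tau-x|\le\tau$.

**Lemma 1.** *Assume that $\bar\lambda$ is bounded.*

*(a) For every ball $\mathsf C$ there is $\beta>0$ such that $K(x,dx')\ge\beta\mathbb 1_{\mathsf C}(x')dx'$ for all $x\in\mathsf C$. It depends only on $\mathsf C$ and on an upper bound for $\bar\lambda$ on $\mathsf C\times\mathsf S$.*

*(b) The map $\nu\mapsto\nu\tilde K$ is a bijection from the invariant probability measures of $K$ onto those of $(P_t)$. Its inverse is the position marginal.*

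*(c) Let $f\in\mathrm C^3(\mathbb R^d)$ have derivatives of polynomial growth. Then*

$$Kf-f=\tilde K\big(\langle y,\nabla^2f\,y\rangle-2\bar\lambda\langle y,n\rangle\langle\nabla f,n\rangle\big), \tag{4}$$

$$|Kf-f-d^{-1}\Delta f|\le C\,Ke_f, \tag{5}$$

*where $e_f=|\nabla^3f|+|\langle\nabla f,n\rangle|+|(\mathrm{Id}-nn^{\mathsf T})\nabla^2f\,n|$ and $C$ does not depend on $f$.*

*Proof.* (a) Keep only the paths with no bounce before $\tau$, and use polar coordinates.

(b) Conditioning on the last refreshment gives

$$\mu P_t=e^{-t}\mu S_t+\int_0^te^{-s}\,\mu P_{t-s}\Pi S_s\,ds. \tag{6}$$

If $\mu$ is invariant with position marginal $\nu$, letting $t\to\infty$ gives $\mu=\nu\tilde K$, hence $\nu=\nu K$. Conversely, let $\nu=\nu K$ and $\mu=\nu\tilde K$. Then $\mu=\int_0^\infty e^{-s}\mu\Pi S_s\,ds$, so the constant path $t\mapsto\mu$ solves the same equation (6) as $t\mapsto\mu P_t$. Gronwall's lemma yields $\mu P_t=\mu$.

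(c) If $F$ is $\mathrm C^1$ and $F,\mathcal BF$ have polynomial growth, Dynkin's formula gives $\Pi F=\tilde K(F-\mathcal BF)$. The choice $F=f+\langle\nabla f,y\rangle$ gives (4).

Now take $F=f+\langle\nabla f,y\rangle+\langle y,\nabla^2f\,y\rangle$ and write $a=\langle y,n\rangle$. Then $\Pi F=f+\Delta f/d$ and

$$F-\mathcal BF=f-\nabla^3f[y,y,y]+\bar\lambda\{2a\langle\nabla f,n\rangle+4a\langle y-an,\nabla^2f\,n\rangle\}.$$

Since $y-an$ is orthogonal to $n$, (5) follows. ∎

By (a), the chain is Lebesgue-irreducible and aperiodic, and balls are small sets. We can thus use the following criteria [16, Theorems 9.1.8, 11.3.4, 13.3.3 and 14.3.7]. Here $V\ge0$ is measurable and locally bounded, and $\mathsf C$ is a ball.

- **(F1)** If $V\to\infty$ at infinity and $KV\le V$ outside $\mathsf C$, then from any starting point the chain almost surely visits each set of positive Lebesgue measure infinitely often.
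- **(F2)** If $KV\le V-g+C\mathbb 1_{\mathsf C}$ with $\inf g>0$, then $K$ has a unique invariant probability measure $\nu$. Moreover $\nu(g)\le C$, and $\nu_0K^j\to\nu$ in total variation for every initial law $\nu_0$.

We also recall the time reversal property of the exact sampler (see [2]).

**Lemma 2.** *Let $e^{-U}$ be integrable and $\bar\lambda=\lambda$. For the process without refreshment started from $\tilde\pi$, $(X_0,Y_0,X_t,Y_t)$ and $(X_t,-Y_t,X_0,-Y_0)$ have the same law. In particular $\tilde\pi S_t=\tilde\pi$.*

*Proof.* Fix bounce times $t_1<\dots<t_j$ in $(0,t)$. The map $(x_0,y_0)\mapsto(x_t,y_t)$ is composed of free flights and reflections, so it preserves $dx\,\mu_{\mathrm v}(dy)$. The density of the corresponding path is proportional to

$$\exp\Big(-U(x_0)-\int_0^t\lambda(x_s,y_s)\,ds\Big)\prod_i\lambda(x_{t_i},y_{t_i-}).$$

It is unchanged by reversal, because $\lambda(x,-\mathrm R(x,y))=\lambda(x,y)$ and $\lambda(x,y)-\lambda(x,-y)=\langle y,\nabla U(x)\rangle$. ∎

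## 3. Long time behaviour under a bounded bounce rate

The classification holds for other bounded substitutes for $\lambda$ as well as for truncation.

**A1.** *The rate $\bar\lambda$ is bounded and vanishes wherever $\lambda$ does. There exist $c,C>0$ such that $\bar\lambda\ge c$ on $\{\lambda\ge C\}$.*

For every $M>0$, this holds for $\lambda\wedge M$ and for the tamed rate $\lambda/(1+\lambda/M)$.

**A2.** *$U=U_0+\frac12|G|^2$, where:*

*(i) $G:\mathbb R^d\to\mathbb R^k$, $1\le k<d$, is a polynomial map of degree $m\ge3$. Its homogeneous part $G_m$ of degree $m$ has a zero on $\mathsf S$, and $DG_m$ has rank $k$ at every such zero.*

*(ii) $U_0\in\mathrm C^2(\mathbb R^d)$ and $|\nabla U_0|\le Cr^{2m-5}$.*

Every quadratic $U_0$ satisfies (ii). The rank condition in (i) holds for an open and dense set of coefficients, by the transversality theorem. For odd $m$, a zero on $\mathsf S$ always exists by the Borsuk–Ulam theorem.

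**Theorem 3.** *Assume A1 and A2, let $\lambda_{\mathrm c}>0$, and set $\delta=d-km$. The BPS with bounce rate $\bar\lambda$ satisfies the following.*

*(a) If $\delta>2$, then $|X_t|\to\infty$ almost surely, from every initial state.*

*(b) If $0\le\delta\le2$, there is no invariant probability measure. From every initial state, $(X_t)$ almost surely visits every non-empty open set at arbitrarily large times.*

*(c) If $\delta<0$, there is a unique invariant probability measure $\mu$, and there exist $c,C>0$ such that*

$$cR^{\delta}\le\mu(|x|>R)\le CR^{\delta}\qquad\text{for all }R\ge1.$$

In (c), the constants depend on $\bar\lambda$ and $\lambda_{\mathrm c}$, but the exponent does not.

**Example – One cubic observation.** The potential (2) satisfies A2 with $k=1$ and $m=3$, which gives the table of the introduction. For $d=2$, we get $\|\tilde\pi_M-\tilde\pi\|_V=\infty$ for every $M$ and every $V\ge r$.

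On the other hand, $\langle x,\nabla U\rangle=|x|^2+3G^2$, so the exact sampler converges exponentially fast by Proposition 10. Moreover $|\nabla U|\le C(1+U)^{3/2}$, whence

$$\int(|\nabla U|-M)_+e^{|x|-U}dx\le Ce^{-cM^{2/3}}.$$

Under the synchronous coupling of [12, Section 6], the exact and truncated samplers started from $\tilde\pi$ therefore agree up to time $t$ with probability at least $1-Cte^{-cM^{2/3}}$. Thus, for $d\ge3$, the approximation is accurate for a very long time although it has no equilibrium.

## 4. Geometry of the valley

In this section we assume A2 and construct two coordinates. The function $u$ measures the distance to the valley, and $\rho$ measures the distance along it. Let $J=DG$ and

$$u=\big(1+|G|^2r^{2-2m}\big)^{1/2},\qquad \mathsf L=\{|G|\le r^{m-5/2}\}.$$

We have $1\le u\le Cr$ and $|G|\le ur^{m-1}$. The set $\mathsf L$ is a layer of width about $r^{-3/2}$ around $\{G=0\}$. By Euler's identity,

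$$Jx=mG+b,\qquad\text{with } b \text{ polynomial of degree at most } m-1. \tag{7}$$

We claim that there is $c_0>0$ such that, for $|x|$ large,

$$JJ^{\mathsf T}\ge c_0r^{2m-2}\,\mathrm{Id}\ \text{ if }|G|\le c_0r^m,\qquad\text{and}\qquad|J^{\mathsf T}G|\ge c\,r^{m-1}|G|\ \text{ in all cases}. \tag{8}$$

Indeed, $r^{-m}G$ and $r^{1-m}J$ are within $O(1/r)$ of $G_m$ and $DG_m$ evaluated at $x/|x|$. The first bound thus follows from A2(i) and compactness. It implies the second one when $|G|\le c_0r^m$. Otherwise, (7) gives $r|J^{\mathsf T}G|\ge\langle Jx,G\rangle\ge|G|^2\ge c_0r^m|G|$.

For $|x|$ large and $x\notin\mathsf L$, set $\bar n=J^{\mathsf T}G/|J^{\mathsf T}G|$. There $|J^{\mathsf T}G|\ge cr^{2m-7/2}$. Since $\nabla U=J^{\mathsf T}G+\nabla U_0$, A2(ii) yields

$$|n-\bar n|\le Cr^{-3/2},\qquad|\nabla U|\ge cr^{2m-7/2}. \tag{9}$$

**Lemma 4.** *There is a smooth function $\rho:\mathbb R^d\to[1,\infty)$ with $\rho\asymp r$ and $\nabla^i\rho=O(r^{1-i})$ for $i\le3$, such that*

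$$|\nabla\rho|^2=1+O(u/r),\qquad\rho\,\Delta\rho=\delta-1+O(u/r)\qquad\text{on }\mathbb R^d, \tag{10}$$

$$\langle\nabla\rho,n\rangle=O(u^2r^{-3/2}),\qquad(\mathrm{Id}-nn^{\mathsf T})\nabla^2\rho\,n=O(u^2r^{-2})\qquad\text{outside }\mathsf L. \tag{11}$$

*Proof.* The estimates are trivial on bounded sets, so we work at large $|x|$. Define

$$\Gamma=JJ^{\mathsf T}+2m|G|^2r^{-2}\,\mathrm{Id},\qquad N=J^{\mathsf T}\Gamma^{-1}J,$$

$$h=\tfrac12|x|^2-\tfrac m2\langle G,\Gamma^{-1}G\rangle-\langle b,\Gamma^{-1}G\rangle.$$

By (8), $\Gamma\ge cr^{2m-2}\mathrm{Id}$. Hence $\nabla^i(\Gamma^{-1})=O(r^{2-2m-i})$ and $\nabla^ih=O(r^{2-i})$. Also $0\le\frac m2\langle G,\Gamma^{-1}G\rangle\le r^2/4$ and $\langle b,\Gamma^{-1}G\rangle=O(r)$, so $h\asymp r^2$. We set $\rho=\sqrt{2h}$ outside a large ball, and extend it to a smooth function bounded below by $1$.

The product rule, (7) and $|G|\le ur^{m-1}$ give

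$$2h=|x|^2+O(u^2),\qquad\nabla h=x-Nx+O(u^2/r),\qquad\nabla^2h=\mathrm{Id}-mN+O(u/r),$$

where $Nx=J^{\mathsf T}\Gamma^{-1}(mG+b)=O(u)$. In $\nabla h$, the remainder collects the terms where $\Gamma^{-1}$ or $b$ is differentiated. In $\nabla^2h$, it collects the terms which contain $b$ or an undifferentiated factor $G$.

Next, $\Gamma^{-1}JJ^{\mathsf T}=\mathrm{Id}+O(u^2/r^2)$. Together with (8), this gives

$$\operatorname{tr}N=k+O(u^2/r^2),\qquad N\bar n=\bar n+O(u^2/r^2).$$

Since $\rho\nabla\rho=\nabla h$ and $\rho\nabla^2\rho=\nabla^2h-\nabla\rho\nabla\rho^{\mathsf T}$, we obtain (10).

As $N$ is symmetric,

$$\langle\nabla h,\bar n\rangle=\langle x,\bar n-N\bar n\rangle+O(u^2/r)=O(u^2/r).$$

With (9), this proves the first part of (11). The second part follows from the first, from the expression of $\rho\nabla^2\rho$, and from $Nn=n+O(u^2r^{-3/2})$. ∎

**Lemma 5.** *We have $\nabla u=O(1)$ and $\nabla^2u=O(1/u)$. There is $u_0$ such that, on $\{u\ge u_0\}$, $\langle\nabla u,n\rangle\ge c$ and $D\bar n=O(1/u)$.*

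*Proof.* The map $r^{1-m}G$ has first derivatives $O(1)$ and second derivatives $O(1/r)$, which gives the first statement.

If $u$ is large, then $|x|$ is large, $x\notin\mathsf L$, and $|J^{\mathsf T}G|\ge cur^{2m-2}$ by (8). Since $D(J^{\mathsf T}G)=O(r^{2m-2})$, we get $D\bar n=O(1/u)$. Moreover $|b|\le|G|/2$, so (7) gives $r|J^{\mathsf T}G|\ge(m-\frac12)|G|^2$. From

$$u\nabla u=r^{2-2m}J^{\mathsf T}G-(m-1)|G|^2r^{-2m}x$$

we deduce

$$u\langle\nabla u,\bar n\rangle\ge r^{2-2m}|J^{\mathsf T}G|\Big(1-\frac{m-1}{m-1/2}\Big)\ge cu.$$

We conclude by (9). ∎

## 5. Comparison with a Bessel process

We now assume A1 and A2. The goal is to show that $K-\mathrm{Id}$ acts on functions of $\rho$ approximately as $d^{-1}\mathcal L$, where

$$\mathcal L\phi(t)=\phi''(t)+\frac{\delta-1}{t}\,\phi'(t).$$

By Lemma 4, errors arise when $u$ is large and when the particle is in $\mathsf L$. The next two lemmas treat these two cases.

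Call a positive function $w\in\mathrm C^1(\mathbb R^d)$ a *$p$-weight* if $|\nabla\log w|\le p/r$. Integration along a segment gives

$$w(x')\le w(x)(1+|x-x'|)^{2p}. \tag{12}$$

Also $w(x')/w(x)\to1$ when $|x|\to\infty$ with $|x-x'|$ bounded, uniformly over $p$-weights.

**Lemma 6.** *There is $\alpha>0$ with the following property. For each $p$, there exist $c,C>0$ such that all $p$-weights satisfy*

$$K(we^{\alpha u})\le(1-c)\,we^{\alpha u}+Cw.$$

*Proof.* Apply (4) to $f=u$. By Lemma 5, the integrand is bounded, and on $\{u\ge u_0\}$ it is at most $C/u-c\bar\lambda\langle y,n\rangle$. By A1, $\bar\lambda\langle y,n\rangle\ge0$.

Let $u(x)\to\infty$. Since $u$ is Lipschitz, $u(X_\tau)\to\infty$ in probability. The event

$$\{\tau\le1,\ \text{no bounce occurs before }\tau,\ \langle Y_0,\bar n(x)\rangle\ge1/2\}$$

has probability bounded below, because $\bar\lambda$ is bounded. On this event, Lemma 5 and (9) show that $\langle Y_\tau,n(X_\tau)\rangle\ge1/4$ and that $\lambda(X_\tau,Y_\tau)$ is large, so $\bar\lambda(X_\tau,Y_\tau)\ge c$. Therefore $Ku-u\le-c_1<0$ when $u$ is large enough.

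Since $|u(X_\tau)-u(x)|\le C\tau$, a Taylor expansion gives, for $\alpha$ small and $u(x)$ large,

$$\mathbb E_x\big[e^{\alpha(u(X_\tau)-u(x))}\big]\le1-c_1\alpha+C\alpha^2\le1-c_1\alpha/2.$$

By (12) and dominated convergence, inserting the factor $w(X_\tau)/w(x)$ changes this expectation by $o(1)$, uniformly in $w$. This proves the bound when $u$ is large. Where $u$ is bounded, (12) gives $K(we^{\alpha u})\le Cw$. ∎

A particle started in $\mathsf L$ with an almost tangential velocity may stay there until the next refreshment. For this reason the next estimate uses two steps of the chain.

**Lemma 7.** *For each $p$, there is $C$ such that all $p$-weights satisfy $K^2(w\mathbb 1_{\mathsf L})\le Cwr^{-5/4}$.*

*Proof.* Set $\mathsf T_\eta=\{|G|\le\eta r^{m-1}\}$. Let $r_0$ be large and $\ell=(\log r_0)^2$. We first show that, if $r_0/2\le r(x)\le2r_0$ and $8r_0^{-3/2}\le\eta\le1$, then

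$$K(x,\mathsf T_\eta)\le C\ell^2\eta+C\ell^2r_0^{-1}\,\mathbb 1\{x\in\mathsf T_{C(\eta+\ell^3/r_0)}\}. \tag{13}$$

Construct the bounces and the time $\tau$ by thinning a Poisson process of rate $1+\sup\bar\lambda$, whose points we call ticks. Outside an event of probability at most $Ce^{-c\ell}\le C\eta$, we have $\tau\le\ell$, and $\tau$ is one of the first $\ell$ ticks. Let $E_j$ be the event that the $j$-th tick occurs no later than $\tau\wedge\ell$ and is the first tick at which $X\in\mathsf T_\eta$. It suffices to bound $\mathbb P_x(\bigcup_{j\le\ell}E_j)$.

Let $\mathsf B$ be the ball of centre $x$ and radius $\ell$. We may assume that $\mathsf B$ meets $\mathsf T_\eta$. Then $|G(x)|\le C\ell r_0^{m-1}$, so by (8) the $k$ singular values of $J(x)$ are of order $r_0^{m-1}$. Let $N_0$ be the orthogonal projection onto the range of $J(x)^{\mathsf T}$. We have

$$|J(x)y|\asymp r_0^{m-1}|N_0y|\ \text{ for all }y,\qquad\sup_{\mathsf B}|J-J(x)|\le C\ell r_0^{m-2}. \tag{14}$$

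The set $\mathsf B\setminus\mathsf T_\eta$ does not meet $\mathsf L$. On it, by (8), (9) and (14), $n$ is within $C\ell/r_0$ of a unit vector in the range of $N_0$. A reflection along such a vector preserves $|N_0y|$. Hence each bounce in $\mathsf B\setminus\mathsf T_\eta$ changes $|N_0Y|$ by at most $C\ell/r_0$. Set $v=|N_0Y_0|$. After at most $\ell$ such bounces,

$$\big||N_0Y_t|-v\big|\le\sigma:=C_1\ell^2/r_0.$$

Note also that $\mathbb P_x(v\le t)\le Ct$ for all $t>0$.

Suppose first that $v\ge2\sigma$. Condition on the past up to the $(j-1)$-th tick, and assume that all ticks so far occurred in $\mathsf B\setminus\mathsf T_\eta$. The current velocity $y$ then satisfies $|N_0y|\ge v/2$. By (14), along the current line of flight and within $\mathsf B$, the component of $G$ in the direction $J(x)y$ increases at rate at least $cvr_0^{m-1}$. This line therefore meets $\mathsf B\cap\mathsf T_\eta$ in a set of length at most $C\eta/v$. The waiting time for the next tick has a bounded density, so $\mathbb P_x(E_j\mid Y_0)\le C\eta/v$. Summing over $j\le\ell$ and using $\mathbb E_x[v^{-1};v\ge2\sigma]\le C\log r_0$ gives the first term of (13).

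The event $\{v<2\sigma\}$ has probability at most $C\ell^2/r_0$. On its intersection with $E_j$, (14) gives $|\frac d{dt}G(X_t)|\le C\ell^2r_0^{m-2}$ up to the $j$-th tick. This forces $|G(x)|\le C(\eta+\ell^3/r_0)r_0^{m-1}$, and (13) is proved.

Now take $r_0=r(x)$. Outside an event of probability $2e^{-\ell}$, the first two steps of the chain have length at most $\ell$. Apply (13) to the second step with $\eta=8r_0^{-3/2}$:

$$K^2(x,\mathsf L)\le2e^{-\ell}+C\ell^2r_0^{-3/2}+C\ell^2r_0^{-1}K(x,\mathsf T_{C\ell^3/r_0}).$$

By (13) again, $K(x,\mathsf T_{C\ell^3/r_0})\le C\ell^5/r_0$. Hence $K^2(x,\mathsf L)\le C\ell^2r_0^{-3/2}$. Finally, by (12),

$$K^2(w\mathbb 1_{\mathsf L})(x)\le w(x)\big\{(1+2\ell)^{2p}K^2(x,\mathsf L)+Ce^{-\ell}\big\}\le Cw(x)r_0^{-5/4}.$$

For $x$ in a bounded set, the statement follows directly from (12). ∎

We can now absorb both errors in a corrector $H$.

**Proposition 8.** *Let $p>0$. Let $\omega>0$ and $\phi$ be functions on $[1,\infty)$, of class $\mathrm C^1$ and $\mathrm C^3$ respectively, such that*

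$$t|\omega'(t)|\le p\,\omega(t),\qquad t^i|\phi^{(i)}(t)|\le p\,\omega(t)\quad(i=1,2,3).$$

*Set $f=\phi(\rho)$. There is a measurable function $H$ with $0\le H\le C\omega(\rho)\rho^{-1}e^{\alpha u}$ such that*

$$K(f+H)-(f+H)\le d^{-1}(\mathcal L\phi)(\rho)+C\omega(\rho)\rho^{-9/4}, \tag{15}$$

$$K(f-H)-(f-H)\ge d^{-1}(\mathcal L\phi)(\rho)-C\omega(\rho)\rho^{-9/4}. \tag{16}$$

*The constant $C$ depends on $(\phi,\omega)$ only through $p$.*

*Proof.* The functions $w_1=\omega(\rho)\rho^{-5/2}$ and $w_2=\omega(\rho)\rho^{-1}$ are $p'$-weights, for some $p'$ determined by $p$. The chain rule and Lemma 4 give

$$|\Delta f-(\mathcal L\phi)(\rho)|\le Cw_1u,\qquad e_f\le Cw_1u^2+Cw_2\mathbb 1_{\mathsf L}.$$

Since $u\ge1$ is Lipschitz, (12) gives $K(w_1u^2)\le Cw_1u^2$. Hence, by (5),

$$|Kf-f-d^{-1}(\mathcal L\phi)(\rho)|\le C_1w_1e^{\alpha u}+C_1K(w_2\mathbb 1_{\mathsf L}).$$

Set $H=C_1c^{-1}w_1e^{\alpha u}+C_1K(w_2\mathbb 1_{\mathsf L})$, with $c$ given by Lemma 6. By Lemmas 6 and 7, the right-hand side above is at most $H-KH+C\omega(\rho)\rho^{-9/4}$. This gives (15) and (16). The bound on $H$ follows from (12). ∎

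*Proof of Theorem 3.* Fix $\theta\in\mathsf S$ with $G_m(\theta)=0$, and let $\mathsf D_t$ be the unit ball centred at $t\theta$. Since $G(t\theta)=O(t^{m-1})$ and $u$ is Lipschitz, $u$ is bounded on $\bigcup_{t\ge1}\mathsf D_t$. On this set, the corrector of Proposition 8 satisfies $H\le C\omega(\rho)/\rho$.

(1) *Transience for $\delta\ge3$.* Take $\phi(t)=\omega(t)=t^{-1/2}$, so that $\mathcal L\phi=-\frac12(\delta-\frac52)t^{-5/2}$. By (15), $V=f+H$ satisfies $KV\le V$ outside any sufficiently large ball $\mathsf C$. By optional stopping, the chain started from $x$ hits $\mathsf C$ with probability at most $V(x)/\inf_{\mathsf C}V$. For $t$ large, this is at most $1/2$ on $\mathsf D_t$.

By Lemma 1(a), $\inf_{\mathsf C}K(\cdot,\mathsf D_t)>0$. Each visit to $\mathsf C$ is therefore the last one with probability bounded below, and the chain tends to infinity almost surely. After any stopping time, a refreshment occurs within one unit of time with probability $1-e^{-1}$. So if $(X_t)$ visited a ball at arbitrarily large times, the chain would almost surely visit a slightly larger ball infinitely often. This proves (a).

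(2) *Recurrence for $\delta\le2$.* Take $\phi(t)=1+\log t-t^{-1/8}$ and $\omega=1$. Then $\mathcal L\phi\le-t^{-17/8}/64$. Since $17/8<9/4$, (15) shows that (F1) applies to $V=f+H$.

(3) *Lower bound on the tail.* Let $\nu$ be an invariant probability measure of $K$, and set $s=\max(2,2-\delta)$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, define

$$\phi_R(t)=\int_1^tz^{s-1}(1-z^{-1/8})\chi(z/R)\,dz,\qquad\omega_R(t)=t^s(1+t/R)^{-s}.$$

Proposition 8 applies with $p$ independent of $R$, and provides $f_R$ and $H_R$. For $t\le R$,

$$\mathcal L\phi_R(t)=(s+\delta-2)t^{s-2}(1-t^{-1/8})+\tfrac18t^{s-17/8}\ge\tfrac18\,\omega_R(t)\,t^{-17/8}.$$

For $t>R$, both $|\mathcal L\phi_R(t)|$ and $\omega_R(t)t^{-9/4}$ are at most $CR^{s-2}$. By (16), there is a ball $\mathsf C$, independent of $R$, outside which

$$K(f_R-H_R)\ge f_R-H_R-CR^{s-2}\mathbb 1_{\{\rho>R\}}.$$

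Let $\Phi_R=(f_R-H_R-\sup_{\mathsf C}\rho^s)_+$. This function is bounded and vanishes on $\mathsf C$. By Jensen's inequality, it satisfies the same inequality as $f_R-H_R$ outside $\mathsf C$.

For $t$ large, and then for all large $R$, we have $f_R\ge ct^s$ and $H_R\le Ct^{s-1}$ on $\mathsf D_t$. We can thus fix $t$ such that $\Phi_R\ge1$ on $\mathsf D_t$ for all large $R$. By Lemma 1(a), $K\Phi_R\ge c$ on $\mathsf C$. Altogether,

$$K\Phi_R-\Phi_R\ge c\mathbb 1_{\mathsf C}-CR^{s-2}\mathbb 1_{\{\rho>R\}}.$$

The left-hand side has zero mean under $\nu$, and $\nu(\mathsf C)>0$ by Lemma 1(a). Hence

$$\nu(\rho>R)\ge cR^{2-s}\qquad\text{for all large }R. \tag{17}$$

If $\delta\ge0$, then $s=2$ and (17) is impossible for a probability measure. With Step (2) and Lemma 1(b), this proves (b).

(4) *Existence and upper bound for $\delta<0$.* Now $s=2-\delta\ge3$. For $R\ge1$, take instead

$$\phi_R(t)=\int_1^tz^{s-1}(1+z^{-1/8})(1+z/R)^{2-s}\,dz,\qquad\omega_R(t)=t^s(1+t/R)^{2-s}.$$

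Again $p$ can be chosen independent of $R$. Since $\mathcal L\phi=t^{s-1}(t^{1-s}\phi')'$,

$$\mathcal L\phi_R(t)\le-\tfrac18\,\omega_R(t)\,t^{-17/8}-R^{s-2}\Big(\frac t{R+t}\Big)^{s-1}.$$

By (15), $V_R=f_R+H_R$ satisfies

$$KV_R\le V_R-d^{-1}R^{s-2}\Big(\frac\rho{R+\rho}\Big)^{s-1}+C\mathbb 1_{\mathsf C},$$

with $C$ and $\mathsf C$ independent of $R$. By (F2), $K$ has a unique invariant probability measure $\nu$, and $\nu(\rho>R)\le CR^{2-s}=CR^\delta$. Together with (17), $\rho\asymp r$ and Lemma 1(b), this proves (c). ∎

## 6. Bias of truncation for convex potentials

For convex potentials, the structural assumptions behind (1) can be removed if the bias is measured in total variation.

**Theorem 9.** *Let $U\in\mathrm C^2(\mathbb R^d)$ be convex with $e^{-U}$ integrable, and let $\lambda_{\mathrm c}>0$. For every $M>0$, the truncated sampler has a unique invariant probability measure $\tilde\pi_M$. There is $C$ such that, for all $M\ge1$,*

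$$\frac15\int1\wedge\Big(\frac{\lambda}{M+\lambda_{\mathrm c}}-1\Big)_+d\tilde\pi\ \le\ \|\tilde\pi_M-\tilde\pi\|_{\mathrm{TV}}\ \le\ C\int r^2(\lambda-M)_+\,d\tilde\pi, \tag{18}$$

*and the right-hand side tends to $0$ as $M\to\infty$. The lower bound also holds for any invariant probability measure of any PDMP on $\mathsf M$ with the same flow and with total jump rate at most $M+\lambda_{\mathrm c}$.*

*Proof.* We may assume that $U$ is minimal at $0$. Convexity and integrability give $U\ge c|x|-C$, and $|\nabla U|\ge c$ outside a ball. Fix $M_0>0$. All constants below are uniform in $M\ge M_0$.

(1) *Drift.* By convexity, for $z\in\mathbb R^d$ and $a\ge0$,

$$\nabla U(x')\ne0\ \text{ and }\ U(x')\ge\max_{\mathrm B(z,a)}U\quad\Longrightarrow\quad\langle x'-z,n(x')\rangle\ge a. \tag{19}$$

To see this, apply the tangent inequality at $x'$ to the point $z+an(x')$. With $z=0$, (19) shows that $\langle x,n(x)\rangle$ is non-negative where $\nabla U\ne0$, and tends to infinity with $|x|$.

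Under $\mathbb P_x$, let $I=\sum_{t\le3}|Y_t-Y_{t-}|$, so that

$$\mathbb E_x[I]=\mathbb E_x\int_0^32\bar\lambda(X_t,Y_t)\langle Y_t,n(X_t)\rangle\,dt. \tag{20}$$

We claim that $\mathbb E_x[I]\ge c$ for $|x|$ large. Let $x+e$, with $|e|=1$, maximize $U$ on $\mathrm B(x,1)$. Then $\nabla U(x+e)$ is a positive multiple of $e$. By convexity and (19), $\langle x'-x,n(x')\rangle\ge1$ whenever $\langle x'-x,e\rangle\ge1$.

Suppose that $\langle Y_0,e\rangle\ge3/4$ and $I\le1/6$. For $t\in[2,3]$, we then have $\langle X_t-x,e\rangle\ge1$ and $|X_t-x-tY_t|\le1/2$. It follows that $\langle Y_t,n(X_t)\rangle\ge1/6$, so the integral in (20) is at least $c$. Thus, on $\{\langle Y_0,e\rangle\ge3/4\}$, either $I$ or that integral is bounded below. This proves the claim.

Apply (4) to $f=|x|^2/2$. We get $Kf-f\le1$ everywhere and, for $|x|$ large,

$$Kf(x)-f(x)\le1-e^{-3}\,\mathbb E_x[I]\inf_{x'\in\mathrm B(x,3)}\langle x',n(x')\rangle.$$

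Hence $Kf\le f-2+3\cdot\mathbb 1_{\mathsf C}$ for some ball $\mathsf C$. By (F2) and Lemma 1(b), $K$ and $(P_t)$ have unique invariant probability measures, $\nu_M$ and $\tilde\pi_M=\nu_M\tilde K$.

(2) *Upper bound.* Since $\bar\lambda\le\lambda$, Lemma 1(a) holds uniformly in $M$. Couple two chains started from $x$ and $0$ so that they merge with probability $\beta'>0$ whenever both are in $\mathsf C$. The sum of their values of $f$ has drift at most $-1+3\cdot\mathbb 1_{\mathsf C\times\mathsf C}$. The merging time therefore has mean at most $f(x)+3/\beta'$, and

$$\sum_{j\ge0}\|K^j(x,\cdot)-K^j(0,\cdot)\|_{\mathrm{TV}}\le Cr^2(x). \tag{21}$$

Let $\varepsilon_M=\int r^2(\lambda-M)_+d\tilde\pi$. Start the exact and truncated processes without refreshment from a common state with law $\tilde\pi$, and couple them synchronously as in [12, Section 6]. They agree until the first jump $\sigma$ of the exact process which is due to the excess rate $(\lambda-M)_+$. Both have unit speed, $\tau$ is memoryless, and the exact process $(X_t,Y_t)$ is stationary by Lemma 2. Hence

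$$\|\pi\tilde K-\tilde\pi\|_{r^2}\le C\,\mathbb E[r^2(X_\sigma);\sigma\le\tau]\le C\,\mathbb E\int_0^\tau r^2(X_t)(\lambda(X_t,Y_t)-M)_+dt=C\varepsilon_M.$$

Now $\nu_M-\pi=\sum_j(\pi K-\pi)K^j$, and $\pi K-\pi$ has zero mass. By (21), $\|\nu_M-\pi\|_{\mathrm{TV}}\le C\varepsilon_M$. The upper bound follows from

$$\tilde\pi_M-\tilde\pi=(\nu_M-\pi)\tilde K+(\pi\tilde K-\tilde\pi).$$

On each line parallel to the $i$-th axis, $e^{-U/2}$ is unimodal, so $\int|\partial_iU|e^{-U/2}dx_i=4\max_{x_i}e^{-U/2}$. This is integrable in the other variables, and $r^2e^{-U/2}$ is bounded. Thus $\pi(r^2|\nabla U|)<\infty$, and $\varepsilon_M\to0$ by dominated convergence.

(3) *Lower bound.* Let $\Lambda=M+\lambda_{\mathrm c}$, and let $\mu$ be invariant for a PDMP as in the statement. Let $\mathsf A=\{\lambda>\Lambda\}$, and let $\mathsf A'$ be its image under $(x,y)\mapsto(x+y/\Lambda,y)$. With probability at least $e^{-1}$ there is no jump before time $1/\Lambda$, so $\mu(\mathsf A')\ge e^{-1}\mu(\mathsf A)$. By convexity, $\tilde\pi(\mathsf A')\le\int_{\mathsf A}e^{-\lambda/\Lambda}d\tilde\pi$. Therefore

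$$\|\mu-\tilde\pi\|_{\mathrm{TV}}\ge e^{-1}\tilde\pi(\mathsf A)-\tilde\pi(\mathsf A')\ge\int_{\mathsf A}(e^{-1}-e^{-\lambda/\Lambda})\,d\tilde\pi.$$

We conclude with $e^{-1}(1-e^{-z})\ge(1\wedge z)/5$ for $z\ge0$. ∎

**Example – Gaussian targets.** Let $U(x)=\langle x,Ax\rangle/2$, with $A$ symmetric positive definite. Under $\tilde\pi$ and given $y$, the variable $\langle y,Ax\rangle$ is centred Gaussian with variance $\langle y,Ay\rangle$. Both sides of (18) then have the same exponential order, and

$$\lim_{M\to\infty}M^{-2}\log\|\tilde\pi_M-\tilde\pi\|_{\mathrm{TV}}=-\frac1{2\|A\|},$$

where $\|A\|$ is the largest eigenvalue of $A$. No other jump mechanism on $\mathsf M$ with total rate at most $M+\lambda_{\mathrm c}$ achieves a better exponent.

## Appendix A. On the convergence of the exact sampler

The convergence results of [9, 11, 1, 14] place conditions on the Hessian of the potential. To treat (2), we give a direct argument which needs none. As in [3], it combines a drift condition with a local Poincaré inequality.

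**Proposition 10.** *Let $\lambda_{\mathrm c}>0$ and let $U\in\mathrm C^2(\mathbb R^d)$ satisfy $\liminf_{|x|\to\infty}\langle x,\nabla U(x)\rangle/|x|>0$. There exist $c,C>0$ such that the exact sampler satisfies, for all $F\in\mathrm L^2(\tilde\pi)$ and $t\ge0$,*

$$\|P_tF-\tilde\pi(F)\|_{\mathrm L^2(\tilde\pi)}\le Ce^{-ct}\|F\|_{\mathrm L^2(\tilde\pi)}.$$

*Proof.* The assumption implies that $e^{-U}$ is integrable. Let $(X_t,Y_t)$ be the process without refreshment started from $\tilde\pi$, and write $\|\cdot\|$ for $\mathrm L^2$ norms. By Lemma 2, $K_t=\Pi S_t$ is a self-adjoint Markov operator on $\mathrm L^2(\pi)$. For $f\in\mathrm L^2(\pi)$, set $f_t=K_tf$ and

$$D_t(f)=\|f\|^2-\|f_t\|^2=\mathbb E\big[(f(X_0)-f_t(X_t))^2\big].$$

By the Cauchy–Schwarz inequality, $\epsilon_t:=\mathbb E|f^2(X_0)-f_t^2(X_t)|\le2\|f\|D_t(f)^{1/2}$. We first prove that

$$\operatorname{Var}_\pi(f)\le C\int_0^1D_t(f)\,dt. \tag{22}$$

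Let $q=\langle\nabla r,y\rangle$ and $a=2d\langle y,n\rangle_+^2$, so that $\Pi q=0$ and $\Pi a=1$. By assumption, there exist $\kappa,R>0$ such that

$$\mathcal Bq=\langle y,\nabla^2r\,y\rangle-2\langle y,n\rangle_+^2\langle\nabla r,\nabla U\rangle\le\kappa(\tfrac14-a)+C\mathbb 1_{\{|x|\le R\}}. \tag{23}$$

For a non-negative $g\in\mathrm L^1(\pi)$ and $t\le1$, Dynkin's formula gives

$$I_t(g):=\mathbb E\big[g(X_0)\{r(X_t)-r(X_0)\}\big]=\int_0^t(t-s)\,\mathbb E\big[g(X_0)\,\mathcal Bq(X_s,Y_s)\big]\,ds.$$

By Lemma 2,

$$I_t(f^2)+I_t(f_t^2)=\mathbb E\big[\{f^2(X_0)-f_t^2(X_t)\}\{r(X_t)-r(X_0)\}\big]\ge-\epsilon_t.$$

By stationarity,

$$\mathbb E[f^2(X_0)a(X_s,Y_s)]\ge\mathbb E[f_s^2(X_s)a(X_s,Y_s)]-2d\epsilon_s\ge\|f\|^2-(2d+1)\epsilon_s.$$

Let $\mathsf C=\mathrm B(0,R+2)$. Jensen's inequality and the unit speed give $\pi(f_t^2\mathbb 1_{\mathrm B(0,R+1)})\le\pi(f^2\mathbb 1_{\mathsf C})$. We insert (23) in $I_t(f^2)$ and $I_t(f_t^2)$, and drop the term in $a$ from the latter. This yields

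$$\frac{\kappa t^2}4\|f\|^2\le C\pi(f^2\mathbb 1_{\mathsf C})+\epsilon_t+C\int_0^1\epsilon_s\,ds.$$

Integrating over $t\in[0,1]$ and using Young's inequality, we get

$$\|f\|^2\le C\pi(f^2\mathbb 1_{\mathsf C})+C\int_0^1D_t(f)\,dt. \tag{24}$$

The sum of two independent uniform unit vectors has a density proportional to $|z|^{-1}(4-|z|^2)^{(d-3)/2}$ on $\{|z|<2\}$. Keeping only the paths without bounces, we find $K_t^2(x,dx')\ge c\mathbb 1_{\{|x'-x|\le1/2\}}dx'$ for $x\in\mathsf C$ and $t\in[1/2,1]$. By iteration, there is $j$ such that $K_t^{2j}(x,dx')\ge c\mathbb 1_{\mathsf C}(x')dx'$ for these $x$ and $t$. Let $\bar f$ be the $\pi$-average of $f$ on $\mathsf C$. Then

$$\pi\big((f-\bar f)^2\mathbb 1_{\mathsf C}\big)\le C\langle f,(\mathrm{Id}-K_t^{2j})f\rangle_\pi\le CjD_t(f),$$

where the last inequality follows from the spectral theorem. Since $D_t(f-\bar f)=D_t(f)$, applying (24) to $f-\bar f$ proves (22).

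Finally, let $\tilde\pi(F)=0$. Conditioning on the refreshment times in $[0,2]$ gives

$$P_2F=\mathbb E\big[S_{t_0}\Pi S_{t_1}\cdots\Pi S_{t_i}F\big],$$

where $i$ is the number of refreshments and $t_0,\dots,t_i$ are the successive gaps. Every factor is a contraction which preserves the mean. On the event $\{i\ge2,\ t_{i-1}\le1,\ t_i\le1\}$, the pair $(t_{i-1},t_i)$ has density at least $e^{-2}$ on $[0,1]^2$. By (22), there is $c\in(0,1)$ such that, for every $s$,

$$\int_0^1\|K_t\Pi S_sF\|^2dt\le(1-c)\|F\|^2.$$

Jensen's inequality now gives $\|P_2F\|^2\le(1-ce^{-2})\|F\|^2$, and the semigroup property completes the proof. ∎
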